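# Models and ETH-Tight Algorithms for the Steiner Tree Problem with Revenues, Budget and Hop Constraints on Planar Graphs

Claude

*Autonomous unpublished manuscript*

The Steiner tree problem with revenues, budget and hop constraints is often motivated by street networks. This article studies it on planar graphs with $n$ vertices, maximum degree $\Delta$ and hop limit $h$. When the revenues or the budget are polynomially bounded integers, we solve it in time $2^{O(\sqrt{n\log n})}$, and also in time $\min\{\Delta,h\}^{O(h)}n^{O(1)}$. The convex hull of the hop-constrained trees has extended formulations of the same sizes. Under the Exponential Time Hypothesis (ETH), neither exponent in the running time can be improved by more than a constant factor. In particular, hop constraints multiply the exponent $\sqrt n$ of the planar Steiner tree problem by $\Theta(\sqrt{\log n})$. For $\Delta\ge4$, the exponent $h\log\min\{\Delta,h\}$ in the formulation size is unconditionally optimal up to a constant factor.

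**Keywords:** Steiner tree problem; hop constraints; budget; planar graphs; extended formulations; exact algorithms

## 1. INTRODUCTION

Many network design problems call for a tree linking customers to a source by short routes. Consider a simple graph $G=(V,E)$ with $n$ vertices, a root vertex 1, and nonnegative integer edge costs $c_e$ and vertex revenues $r_i$. A *root path* is a path starting at vertex 1. A subtree containing the root is *admissible* if none of its root paths has more than $h$ edges. The *Steiner Tree Problem with Revenues, Budget and Hop Constraints* (STPRBH) of Costa et al. [6] asks for an admissible tree of maximum revenue among those of cost at most $b$. Deciding whether all the revenue can be collected is the hop-constrained Steiner tree problem, or the hop-constrained minimum spanning tree problem if all revenues are positive.

Our study is motivated by two observations in [6]. The first is that hop constraints make the problem much harder, to an extent that depends on $h$. The second is that realistic instances are sparse because they follow streets. We therefore ask how much difficulty hop constraints add on a street network, modeled as a planar graph, possibly of bounded degree.

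Most exact methods for these problems rely on integer programming. Gouveia et al. [13] have developed layered graph models, while Sinnl and Ljubić [27] and Jabrayilov and Mutzel [17] have proposed vertex-based models for the STPRBH. Dahl [7] has obtained a complete linear description for 2-hop spanning trees of wheels. Recent work on planar graphs has concentrated on approximation [5, 14, 15].

The best worst-case bounds we know for planar graphs come from tree decompositions. Without hop constraints, the Steiner tree problem is solvable in time $2^{O(\sqrt n)}$ [2]. With them, one stores a depth for each vertex of a bag, as Demaine et al. [8] do for center problems. This gives $2^{O(\sqrt n\log h)}$ and $h^{O(h)}$, up to polynomial factors, whether or not degrees are bounded. For distance domination on general graphs of given treewidth, Borradaile and Le [3] have shown that such tables are optimal under the strong version of ETH.

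We improve the first bound, and the second when degrees are small, and we prove matching lower bounds. The notation $O^*$ hides factors polynomial in the input length and in $W=\min\{b,\sum_i r_i\}$. Our results for planar graphs are as follows.

- The STPRBH is solvable in time $O^*(2^{O(\sqrt{n\log n})})$. Under ETH this exponent is optimal up to a constant, even for maximum degree three and unit costs.
- It is solvable in time polynomial in $W$, the input length and the number of root paths with at most $h$ edges. Combined with the standard bound, this gives $O^*(\min\{\Delta,h\}^{O(h)})$. Under ETH the exponent is optimal up to an absolute constant, both for every fixed $\Delta\ge3$ and for unrestricted degrees.
- The convex hull of the admissible trees has extended formulations of the corresponding sizes. For $\Delta\geq4$, the second size is matched by an unconditional lower bound.

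Thus the optimal exponent on planar graphs of bounded degree is $\min\{h,\sqrt{n\log n}\}$, under ETH.

The upper bounds use separators that run along the unknown tree, so that most depths on a separator follow from a few others. Separators that depend on the solution have been used for other planar problems by Klein and Marx [19] and by Marx and Pilipczuk [25]. The lower bound in $n$ uses detecting matrices, following the work of Knop et al. [20] on integer programs with few constraints.

Section 2 presents the formulations and Section 3 the algorithms. The lower bounds are proved in Section 4, and conclusions follow in Section 5.

## 2. FORMULATIONS

Let $Q(G,h)$ be the convex hull of the edge and vertex incidence vectors $(x,y)$ of the admissible trees. Section 2.1 encodes these trees by labels, and Section 2.2 derives a formulation of $Q(G,h)$ from a suitable list of partial labelings. Sections 2.3 and 2.4 construct short lists for planar graphs.

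In Sections 2 and 3, vertices more than $h$ edges away from the root are deleted, and we assume $2\le h<n$. The case $h=1$ is a knapsack problem.

A *tree decomposition* assigns a set of vertices, called a *bag*, to each node of a tree. The ends of every edge must share a bag, and the bags containing any given vertex must form a nonempty subtree. We use two known facts.

**(F1)** For every rooted spanning tree of a planar graph, one can compute in polynomial time a tree decomposition in which each bag is the union of at most three root paths of that tree [9, 26].

**(F2)** Every planar graph with $m$ vertices has a tree decomposition whose bags have at most $5\sqrt m$ vertices [11].

### 2.1. Labelings

An *expansion* $G'=(V',E')$ of $G$ replaces each vertex by a tree of *copies*, whose edges are called *inner*. Each edge of $G$ joins one copy of each of its ends. In particular, $G$ is an expansion of itself. One copy of each vertex is *distinguished*, and the distinguished copy of vertex 1 is the root of $G'$. Write $n'=|V'|$.

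The *label* of the root is always "depth 0, no parent". The label of any other vertex is either "absent", or consists of a depth in $\{0,\dots,h\}$ and a neighbor, called its parent. A labeling of a subset of $V'$ is *consistent* if the following conditions hold for all adjacent vertices $u,v$ in that subset.

**(L1)** If $u$ is the parent of $v$, then $u$ is present and $v$ is not the parent of $u$. The depth of $v$ equals that of $u$ if $uv$ is inner, and exceeds it by one otherwise.

**(L2)** If $uv$ is inner, then either both ends are absent or one is the parent of the other.

An admissible tree $T$ lifts to a tree $T'$ of $G'$, made of the edges of $T$ and the trees of copies of its vertices. Parents in $T'$ and depths in $T$ define a consistent labeling $\lambda_T$ of $V'$.

**Proposition 1.** *Every consistent labeling of $V'$ equals $\lambda_T$ for some admissible tree $T$.*

**Proof.** Follow parents from a present vertex. The depth never increases, and it decreases on every edge that is not inner. The inner edges form a forest and no step is immediately reversed. Hence the walk cannot cycle, and it ends at the root.

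The parent edges therefore form a tree, in which the depth of a vertex counts the non-inner edges on its root path. By (L2), this tree contains each tree of copies entirely or avoids it. Contracting the inner edges gives $T$. ■

### 2.2. Decomposition Formulation

Let $\mathcal B$ be a list of consistent partial labelings, and let $V(\beta)$ be the domain of $\beta\in\mathcal B$. We call $\mathcal B$ *sufficient* if, for every admissible tree $T$, there is a tree decomposition of $G'$ such that the restriction of $\lambda_T$ to each bag belongs to $\mathcal B$. The decomposition may depend on $T$.

We assemble bags from the list as in the treewidth algorithms of [1, 4]. For $C\subseteq V'$, let $\partial C$ be the set of neighbors of $C$ outside $C$. A *state* is a pair $(C,\alpha)$ such that, for some $\beta\in\mathcal B$, the set $C$ is a component of $G'-V(\beta)$ and $\alpha=\beta|_{\partial C}$. There is also an initial state $s_0=(V',\emptyset)$.

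A *transition* out of $(C,\alpha)$ is a choice of $\beta\in\mathcal B$ that extends $\alpha$ and whose domain meets $C$. It *fixes* the labels of $C\cap V(\beta)$ according to $\beta$. Its *successors* are the pairs $(C',\beta|_{\partial C'})$, where $C'$ is a component of $C\setminus V(\beta)$. These are states because $\partial C'\subseteq V(\beta)$. There are at most $1+n'|\mathcal B|$ states, each with at most $|\mathcal B|$ transitions.

Let $\mathrm{out}(s)$ be the set of transitions out of $s$, and $\mathrm{in}(s)$ the set of those having $s$ as a successor. Let $Y_i$ contain the transitions that fix the distinguished copy of $i$ as present. Let $X_e$ contain those that fix one end of $e$ with the other end as its parent. With a variable $z_t$ for each transition, we obtain the following model.

**Decomposition formulation**

$$\text{Maximize }\sum_{i\in V}r_iy_i \tag{1}$$

subject to

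$$\sum_{t\in \mathrm{out}(s_0)}z_t=1, \tag{2}$$

$$\sum_{t\in \mathrm{out}(s)}z_t=\sum_{t\in \mathrm{in}(s)}z_t,\qquad s\ne s_0, \tag{3}$$

$$y_i=\sum_{t\in Y_i}z_t,\quad i\in V,\qquad x_e=\sum_{t\in X_e}z_t,\quad e\in E, \tag{4}$$

$$z\ge0, \tag{5}$$

$$\sum_{e\in E}c_ex_e\le b,\qquad x,y\text{ binary}. \tag{6}$$

Constraints (2), (3) and (5) are the flow model of a dynamic program, in the sense of Martin et al. [24]. Constraints (4) recover the tree, and (6) imposes the budget and integrality.

**Proposition 2.** *If $\mathcal B$ is sufficient, the projection of (2)–(5) onto $(x,y)$ is $Q(G,h)$.*

**Proof.** A *derivation* starts at $s_0$, chooses a transition at each state reached, and continues from all its successors. Successors have smaller, disjoint vertex sets, so each vertex is fixed exactly once. By induction, whenever $(C,\alpha)$ is reached, earlier transitions have fixed $\partial C$ according to $\alpha$.

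We first show that every derivation yields an admissible tree. Consider an edge $uv$, and let $v$ be fixed by the transition $\beta$ out of $(C,\alpha)$. By symmetry, we may assume that $u$ is not fixed by a transition below this one. Then $u$ is fixed by the same transition, or $u\in\partial C$. In both cases $\beta$ contains the final labels of $u$ and $v$. The final labeling is thus consistent, and Proposition 1 applies.

Conversely, take an admissible tree $T$ and its tree decomposition. At $s_0$, use the restriction of $\lambda_T$ to any nonempty bag. Suppose we have reached $(C,\lambda_T|_{\partial C})$, where $C$ is a component of $G'-B$ for a bag $B$. The bags meeting $C$ form a subtree. Let $B'$ be the one closest to $B$. Each vertex of $\partial C$ lies in $B$ and in some bag meeting $C$, and hence in $B'$. Therefore $\lambda_T|_{B'}$ is a transition. Continuing in this way yields a derivation of $T$, whose incidence vector satisfies (2)–(5).

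Finally, given a solution of (2)–(5), build a random derivation by choosing transitions with probabilities proportional to $z_t$. By (3), every state reached has a transition of positive value. Induction on decreasing $|C|$ shows that transition $t$ is used $z_t$ times in expectation. By (4), $(x,y)$ is the expected incidence vector of an admissible tree. ■

### 2.3. Lists Based on Root Paths

Let $N$ be the number of root paths of $G$ with at most $h$ edges, including the trivial path. Note that $N\le(\Delta+1)^h$.

**Proposition 3.** *If $G$ is planar, a sufficient list of size at most $(nN)^3$ can be constructed for $G'=G$ in time polynomial in $nN$.*

**Proof.** Fix a spanning tree $R$ of $G$, rooted at vertex 1. Extend an admissible tree $T$ by giving each vertex outside $T$ its parent in $R$. Following these parents leads into $T$, so the result is a spanning tree $T^*$.

The root path of $T^*$ to a vertex $v$ consists of a root path $P$ of $T$, followed by a possibly empty descending path of $R$ whose new vertices are absent from $T$. The pair $(P,v)$ determines this path and all its labels. There are at most $nN$ such pairs.

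Let $\mathcal B$ contain all consistent unions of at most three of these labeled paths. Applying (F1) to $T^*$ shows that $\mathcal B$ is sufficient. ■

For large degrees, the standard method with one fixed decomposition is better. We restate it in our terms, splitting vertices along the decomposition as in [23].

**Proposition 4.** *If $G$ is planar, an expansion of polynomial size and a sufficient list can be constructed in time $h^{O(h)}n^{O(1)}$.*

**Proof.** Applying (F1) to a breadth-first search tree gives bags of size at most $3h+1$. By duplicating nodes, make the decomposition tree subcubic, with a separate leaf for each edge of $G$ whose bag contains the ends of that edge.

Create a copy of $v$ at every node whose bag contains $v$, and join copies of $v$ at adjacent nodes. Place each edge of $G$ between the copies at its leaf. This expansion has maximum degree at most three.

After rooting the decomposition tree, take as the new bag of a node all copies at that node and at its parent. These bags form a tree decomposition of $G'$. Each has at most $6h+2$ vertices, with at most $3h+4$ labels per vertex. List all their consistent labelings. ■

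### 2.4. Lists Based on Clusters

Specifying one vertex and its depth takes $O(\log n)$ bits. In a graph of bounded degree, $O(\log n)$ bits also suffice to specify a connected piece of the solution with $\log n$ vertices, including all its depths. We therefore build separators from such pieces.

**Proposition 5.** *If $G$ is planar, an expansion with at most $6n$ vertices and a sufficient list can be constructed in time $2^{O(\sqrt{n\log n})}$.*

**Proof.** Replace each vertex of degree $k$ by a path of $k$ copies, attached to its edges in their cyclic order. The resulting expansion $G'$ is planar and subcubic, with $n'=2|E|\le6n$. Put $L=\lceil\log_2n\rceil$.

Given an admissible tree $T$, extend its lift $T'$ to a spanning tree $T''$ of $G'$. We partition $T''$ as in [12]. Hang it from a leaf, and repeatedly cut off a lowest subtree with at least $L$ vertices. Every vertex has at most two children, so each such subtree has fewer than $2L$ vertices. Including the remainder, we obtain at most $m=\lfloor n'/L\rfloor+1$ subtrees, called *clusters*.

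We now construct a catalog, independent of $T$, containing every labeled cluster that can arise. The vertex set of a cluster is traced by a walk of $4L$ steps, each of which stays put or moves to a neighbor. This gives at most $n'4^{4L}$ sets. Specifying absence or a parent for each vertex gives at most $4^{2L}$ further choices.

A cluster and $T'$ are both subtrees of $T''$, so their intersection is empty or connected. Hence the depth of one present vertex determines all other depths in the cluster by (L1). The catalog therefore has at most

$$n'(h+1)4^{6L}=n^{O(1)}$$

members, and it can be enumerated in polynomial time.

Contracting the clusters in $G'$ gives a planar graph with at most $m$ vertices. Apply (F2) and undo the contractions. This yields a tree decomposition of $G'$ in which every bag is a union of at most $5\sqrt m$ clusters. The list of all consistent unions of at most $5\sqrt m$ catalog members is thus sufficient. Its size and construction time are

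$$n^{O(\sqrt{n/\log n})}=2^{O(\sqrt{n\log n})}.\qquad■$$

## 3. DYNAMIC PROGRAMMING ALGORITHMS

Assign to transition $t$ the revenue $r(t)=\sum_{i:\,t\in Y_i}r_i$ and the cost $c(t)=\sum_{e:\,t\in X_e}c_e$. Let $F(s,\rho)$ be the least cost of a derivation from state $s$ with total revenue $\rho$, or $\infty$ if there is none. Then

$$F(s,\rho)=\min_{t\in\mathrm{out}(s)}\ \min\Big\{c(t)+\sum_{j=1}^kF(s_j,\rho_j):\ r(t)+\sum_{j=1}^k\rho_j=\rho\Big\}, \tag{7}$$

where $s_1,\dots,s_k$ are the successors of $t$.

**Algorithm 1.** Dynamic programming template.

1. Construct an expansion and a sufficient list by Proposition 3, 4 or 5.
2. Process the states $(C,\alpha)$ by increasing $|C|$. Evaluate (7) for $0\le\rho\le\sum_ir_i$, combining the successors one at a time.
3. Find the largest $\rho$ with $F(s_0,\rho)\le b$ and trace back a derivation.

**Proposition 6.** *Let $G$ be planar, and let $S$ be any of*

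$$(nN)^{O(1)},\qquad \min\{\Delta,h\}^{O(h)}n^{O(1)},\qquad 2^{O(\sqrt{n\log n})}.$$

*Then $Q(G,h)$ has an extended formulation of size $S$, and the STPRBH can be solved in time $O^*(S)$. A feasible tree with at least $1-\varepsilon$ times the optimal revenue can be found in time $S$ times a polynomial in the input length and $1/\varepsilon$.*

**Proof.** The formulations follow from Propositions 2–5. By the proof of Proposition 2, the derivations produce exactly the admissible trees, so Algorithm 1 is correct. Its running time is polynomial in $|\mathcal B|$, the input length and $\sum_ir_i$. If $b$ is smaller than this sum, index the table by cost and store the largest revenue instead.

For the last statement, try every positive value $r^*$ for the largest revenue in an optimal tree. Set larger revenues to zero, and replace the others by $\lfloor nr_i/(\varepsilon r^*)\rfloor$. The new revenues sum to at most $n^2/\varepsilon$. For the correct $r^*$, rounding loses at most $\varepsilon r^*$, which is at most $\varepsilon$ times the optimum. ■

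In particular, planar instances of bounded degree with $h=O(\log n)$ and polynomially bounded $W$ are solvable in polynomial time.

Unless P = NP, the first bound needs both the factor in $W$ and some restriction on $G$. Stars contain the knapsack problem. Moreover, joining a new root to every vertex of a planar graph, with unit costs on the new edges, zero costs elsewhere and $h=2$, encodes the planar dominating set problem with $N=O(n)$.

## 4. LOWER BOUNDS

ETH states that, for some $\eta>0$, satisfiability of formulas with $\nu$ variables and at most three literals per clause cannot be decided in time $O(2^{\eta\nu})$. After decreasing $\eta$, we may assume that each variable occurs at most three times. This follows from the sparsification lemma [16], on replacing the occurrences of a variable by copies linked in a cycle of implications. There are then at most $3\nu$ clauses.

Both of our constructions have a *core* surrounded by $a\ge3$ *rays*. The core is a binary tree rooted at vertex 1, with $O(a)$ vertices. Its leaves $u_{10},\dots,u_{a0}$ appear in cyclic order, all at depth $g=\lceil\log_2a\rceil$. Ray $i$ starts at $u_{i0}$, and ray indices are taken modulo $a$.

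Each ray selects values for the variables and tests one constraint through its length. Values can change in only one direction from a ray to the next, a device used for example in [22]. The cyclic arrangement then forces all rays to agree.

### 4.1. Dependence on the Number of Vertices

One ray per clause would require about $\nu^2$ vertices. To save a logarithmic factor we combine constraints, as in [20], using the following result of Lindström [21]. A proof is included for completeness.

**Proposition 7** (Lindström). *For $m\ge2$, one can construct in polynomial time a binary matrix $M$ with $m$ columns and $O(m/\log m)$ rows such that $Mw\ne0$ for every nonzero $w\in\{-3,\dots,3\}^m$.*

**Proof.** Let $k$ be the least integer with $k2^{k-2}\ge m$, so that $2^k=O(m/\log m)$. Index the rows by the subsets $Y$ of $\{1,\dots,k\}$. For each nonempty subset $Z$ and each integer $j$ with $0\le2j<|Z|$, choose $4^j$ subsets of $Z$ of even size. Column $(Z,j)$ has a one in row $Y$ if $Y\cap Z$ is among them. There are at least $\sum_Z|Z|/2=k2^{k-2}$ columns, and surplus columns can be deleted.

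Suppose that $Mw=0$ and $w\neq0$. Choose an inclusion-maximal $Z$ with some $w_{Z,j}\ne0$, and add the rows $Y\subseteq Z$ with signs $(-1)^{|Y|}$. A column $(Z',j)$ with $Z\not\subseteq Z'$ contributes zero, as is seen by toggling an element of $Z\setminus Z'$. By maximality, we obtain $\sum_j4^jw_{Z,j}=0$. The first nonzero $w_{Z,j}$ is then divisible by four, a contradiction. ■

**Proposition 8.** *Under ETH, there is $\delta>0$ such that the STPRBH cannot be solved in time $O^*(2^{\delta(h+\sqrt{n\log n})})$, even on planar graphs of maximum degree three with unit costs and revenues in $\{0,1\}$.*

**Proof.** Take a formula as above, with $m\le3\nu$ clauses. For each clause, introduce two binary slack variables, and require the literal values and the slacks to sum to three. This gives a system $A\xi=q$ in $p=\nu+2m$ binary variables, which is solvable exactly when the formula is satisfiable.

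For binary $\xi$, the entries of $A\xi-q$ lie between $-3$ and 2. By Proposition 7, the system is equivalent to $MA\xi=Mq$. The entries of $MA$ have absolute value at most three, and those of $Mq$ at most $3p$. Write each equation as two inequalities and add three to each of the $p$ terms. We obtain

$$\sum_{j=1}^pf_{ij}(\xi_j)\le t_i,\qquad i=1,\dots,a, \tag{8}$$

where $f_{ij}:\{0,1\}\to\{0,\dots,6\}$, $0\le t_i\le6p$ and $a=O(\nu/\log\nu)$.

*Construction.* Set $h=g+9p+6$. Ray $i$ is a chain of $p$ *cells*, followed by a *tail*.

- Cell $(i,j)$ has a vertex $s_{ij}$ adjacent to $u_{i,j-1}$ and to two *switches* $v_{ij}^0$ and $v_{ij}^1$. Each switch $v_{ij}^\xi$ is joined to a vertex $u_{ij}$ by a *route* with $1+f_{ij}(\xi)$ edges.
- The tail is a path with $6p+6-t_i$ edges starting at $u_{ip}$.
- For all $i$ and $j$, a *link*, which is a path with six edges, joins $v_{ij}^0$ to $v_{i+1,j}^1$.

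Drawing $v_{ij}^0$ on the side facing ray $i+1$ shows that the graph is planar. It has maximum degree three and $O(ap)$ vertices.

The switches have revenue zero, as do the four interior vertices of each link other than its midpoint. The remaining $n_1$ vertices have revenue one. All costs are one, and $b=n_1-1+3ap$. A feasible tree collecting all the revenue thus contains at most $3ap$ unprofitable vertices. We claim that such a tree exists if and only if (8) has a solution.

*From a solution to a tree.* Take all profitable vertices, the switches $v_{ij}^{\xi_j}$, and the half of a link leading from each selected switch to the midpoint. Every link has exactly one selected end, and the interior of each unused route hangs from $u_{ij}$. This gives a tree with $b$ edges.

The depth of $u_{ip}$ is $g+3p+\sum_jf_{ij}(\xi_j)\le g+3p+t_i$, so the tail respects the hop limit. Every other selected vertex lies within six edges of the root path to some $u_{ip}$, and hence also has depth at most $h$.

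*From a tree to a solution.* Let $T$ be a feasible tree collecting all the revenue. Let $\sigma$ be the number of switches in $T$, and $\tau$ the number of those whose parent lies on their link.

Let $U_{ij}$ consist of $u_{ij}$, the interiors of its two routes, and $s_{i,j+1}$ (or the tail, if $j=p$). These $ap$ sets are disjoint and contained in $T$, and all their outside neighbors are switches. A vertex of least depth in $U_{ij}$ therefore has a switch as its parent. A switch has at most two children outside its link, and at most one unless its parent is on the link. Hence $\sigma+\tau\ge ap$.

To reach the midpoint of a link, $T$ needs two of its unprofitable interior vertices. If an end of the link has its parent on the link, then $T$ contains all four, and this happens for at most one of the two ends. Consequently

$$3ap\ \ge\ \sigma+2ap+2\tau\ \ge\ 3ap+\tau,$$

so $\tau=0$ and $\sigma=ap$.

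Since $\tau=0$, no root path of $T$ contains a whole link. The root path to the end of tail $i$ must therefore cross every cell of ray $i$. Since $\sigma=ap$, each cell contains exactly one switch of $T$, say $v_{ij}^{\xi_{ij}}$. The hop limit gives $\sum_jf_{ij}(\xi_{ij})\le t_i$.

Every link has an end in $T$, which means that $\xi_{ij}\le\xi_{i+1,j}$. Going around the core shows that $\xi_{ij}$ does not depend on $i$. This proves the claim.

Finally, $n=O(\nu^2/\log\nu)$ and $h=O(\nu)$, so $h+\sqrt{n\log n}=O(\nu)$. An algorithm with a sufficiently small $\delta$ would contradict ETH. ■

### 4.2. Dependence on the Hop Limit

We next let a ray select $k$ Boolean values within a constant number of hops. Consider any formula with $\nu$ variables and $a\ge3$ nonempty clauses of at most three literals. Divide the variables into $p=\lceil\nu/k\rceil$ groups of size $k$, padding the last group if necessary. Identify the assignments of a group with $\{0,\dots,D-1\}$, where $D=2^k$.

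Let $\gamma_i\le3$ be the number of groups met by clause $i$. Now set $f_{ij}(\xi)=1$ if clause $i$ meets group $j$ and $\xi$ makes none of its literals true, and $f_{ij}(\xi)=0$ otherwise. Then $\sum_jf_{ij}(\xi_j)\le\gamma_i$, with equality exactly when the clause is false. Choose any integer

$$h\ge2(g+2p)+7D, \tag{9}$$

and put $d_j=g+2j-1$ and $\ell_j=2(h-d_j)-5$. The graph consists of the core and the following parts.

- There are $p$ concentric cycles around the core, called *rings*. Ring $j$ has $a\ell_j$ cyclically numbered vertices, and $q_{ij}^\xi$ is the vertex in position $i\ell_j+7\xi$. The segment from $q_{ij}^0$ to $q_{ij}^{D-1}$ is a *window*, and the segments between consecutive windows are *gaps*.
- A vertex $u_{ij}$ lies just outside each window. Every $q_{ij}^\xi$ is joined to $u_{i,j-1}$ by an edge of cost one. It is also joined to $u_{ij}$ by a route with $1+f_{ij}(\xi)$ edges, of which the edge at $u_{ij}$ has cost one.
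- A tail with $h-g-2p-\gamma_i+1$ edges starts at $u_{ip}$. Its last vertex is the *tip* of clause $i$.

All other costs are zero. Ray $i$ consists of the vertices $u_{ij}$, their windows and routes, and the tail. The graph is planar, has maximum degree at most $2D$, and has $O(aph)$ vertices. Call an admissible tree *full* if it contains every vertex that is not a tip.

**Proposition 9.** *Every full tree costs at least $2ap$. If it costs exactly $2ap$, some assignment satisfies all clauses whose tips it contains. Conversely, every assignment yields a full tree of cost $2ap$ containing exactly the tips of the satisfied clauses.*

**Proof.** By (9), a gap has $\ell_j-7(D-1)>h$ edges, so no root path of a full tree $T$ contains a whole gap. The root path to $u_{ip}$ therefore stays in the core and in ray $i$, and visits $u_{i0},\dots,u_{ip}$ in order. Its part from $u_{i,j-1}$ to $u_{ij}$ begins and ends with an edge of cost one. This proves the first statement.

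Suppose that $T$ has no other edge of cost one. Let $q_{ij}^{\xi_{ij}}$ be the vertex following $u_{i,j-1}$ on this path, and call it an *entry*. Its depth is at least $d_j$. The part from $u_{i,j-1}$ to $u_{ij}$ has at least $2+f_{ij}(\xi_{ij})$ edges, since moving to another route takes at least seven. Hence, if $T$ contains the tip of clause $i$, then $\sum_jf_{ij}(\xi_{ij})<\gamma_i$.

It remains to show that $\xi_{ij}$ does not depend on $i$. The only route edge of $T$ at $u_{ij}$ joins $u_{ij}$ to its parent. Thus the entries are the only vertices of ring $j$ whose parents lie outside that ring. Every ring vertex between two consecutive entries is therefore reached from one of them along the ring, in at most $h-d_j$ steps. Counting these vertices gives

$$\ell_j+7(\xi_{i+1,j}-\xi_{ij})-1\le2(h-d_j)=\ell_j+5.$$

It follows that $\xi_{i+1,j}\le\xi_{ij}$ for all $i$, so these values are all equal.

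Conversely, given an assignment $(\xi_j)$, take the core and cross ring $j$ at $q_{ij}^{\xi_j}$ in every ray. Each entry has depth at most $d_j+3$. Between consecutive entries lie $2(h-d_j-3)$ ring vertices, and we reach half of them from each side.

Attach the interior vertex of each unused route, if there is one, to its window by the edge of cost zero. Its depth is at most $d_j+3+7(D-1)+1\le h$. Finally, $u_{ip}$ has depth $g+2p+\sum_jf_{ij}(\xi_j)$. The tail can therefore be included up to the vertex before the tip, and the tip can be added exactly when clause $i$ is satisfied. ■

**Proposition 10.** *Under ETH, there is $\delta>0$ with the following properties.*

*(a) For every fixed $\Delta\ge3$, the STPRBH cannot be solved in time $O^*(\Delta^{\delta h})$ on planar graphs of maximum degree at most $\Delta$.*

*(b) It cannot be solved in time $O^*(h^{\delta h})$ on all planar graphs.*

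*Part (b), and part (a) for $\Delta\ge4$, also hold for the hop-constrained minimum spanning tree problem with costs in $\{0,1\}$.*

**Proof.** The case $\Delta=3$ follows from Proposition 8. Otherwise, apply the construction to a formula with $a\le3\nu$ clauses, with equality in (9), unit revenues and $b=2ap$. By Proposition 9, all the revenue can be collected exactly when the formula is satisfiable.

For (a), take $k=\lfloor\log_2\Delta\rfloor-1$. Then $2D\le\Delta$ and $k\ge\frac13\log_2\Delta$, so $h\log_2\Delta\le12\nu+o(\nu)$. For (b), take $k=\lfloor\frac12\log_2\nu\rfloor$. Then $h=O(\nu/\log\nu)$, so $h\log h=O(\nu)$. In both cases the graph has polynomial size, and a sufficiently small $\delta$, independent of $\Delta$, contradicts ETH. ■

The same graphs bound the size of formulations without any hypothesis. We use the correlation polytope $\mathrm{conv}\{\zeta\zeta^\top:\zeta\in\{0,1\}^\nu\}$. Fiorini et al. [10] have proved that its extended formulations have exponential size, and Kaibel and Weltge [18] that they need at least $1.5^\nu$ inequalities.

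**Proposition 11.** *There are constants $\delta>0$ and $h_0$ such that, for all $\Delta\ge4$ and $h\ge h_0$, some planar graph $G$ of maximum degree at most $\Delta$ with $h^{O(1)}$ vertices has the following property: every extended formulation of $Q(G,h)$ has at least $\min\{\Delta,h\}^{\delta h}$ inequalities.*

**Proof.** Let $D=2^k$ be the largest power of two not exceeding $\min\{\Delta/2,\sqrt h\}$. Put $p=\lfloor h/8\rfloor$ and $\nu=kp$, so that $\nu=\Omega(h\log\min\{\Delta,h\})$. Apply the construction to all $a=4\binom\nu2$ clauses on two distinct variables. Since $g=O(\log h)$, condition (9) holds for large $h$.

The full trees define a face of $Q(G,h)$. By Proposition 9, those of cost $2ap$ define a face of this face. Every assignment satisfies exactly $3a/4$ clauses, so each of these trees contains at most $3a/4$ tips. Requiring equality gives a further face $\Phi$. The sets of tips at the vertices of $\Phi$ are exactly the sets of clauses satisfied by the assignments $\zeta\in\{0,1\}^\nu$.

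At a vertex of $\Phi$, the value $1-y$ at the tip of $\neg\zeta_i\vee\neg\zeta_j$ is $\zeta_i\zeta_j$. At the tip of $\neg\zeta_i\vee\zeta_j$ it is $\zeta_i-\zeta_i\zeta_j$. The correlation polytope is therefore an affine image of $\Phi$. Passing to a face or to an affine image requires no additional inequalities, so every extended formulation of $Q(G,h)$ has at least $1.5^\nu$ of them. ■

Table 1 summarizes the results on running times.

**TABLE 1.** Exponent of the running time on planar graphs, up to constant factors.

| Parameters | Fixed decomposition | This article | Optimal under ETH by |
|---|---|---|---|
| $n$ | $\sqrt n\,\log n$ | $\sqrt{n\log n}$ | Proposition 8 |
| $h$, fixed $\Delta\ge3$ | $h\log h$ | $h\log\Delta$ | Proposition 10(a) |
| $h$, any degree | $h\log h$ | $h\log h$ | Proposition 10(b) |

## 5. CONCLUSIONS

We have presented formulations and exact algorithms for the STPRBH on planar graphs, based on decompositions that follow the solution. Under ETH, their exponents are optimal up to constants, both as a function of the number of vertices and as a function of the hop limit. For polynomially bounded data, hop constraints raise the exponent from $\sqrt n$ to $\sqrt{n\log n}$, and bounding the degree lowers the exponent $h\log h$ to $h$.

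These are worst-case results, and the algorithms have not been implemented. Two questions remain open. Proposition 8 uses unprofitable vertices, and we do not know whether its bound holds for spanning trees. We also have no unconditional lower bound of $2^{\Omega(\sqrt{n\log n})}$ on the size of formulations.

## REFERENCES

[1] S. Arnborg, D.G. Corneil, and A. Proskurowski, Complexity of finding embeddings in a k-tree, SIAM J Algebraic Discrete Methods 8 (1987), 277–284.

[2] H.L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof, Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth, Inf Comput 243 (2015), 86–111.

[3] G. Borradaile and H. Le, Optimal dynamic program for r-domination problems over tree decompositions, Proc IPEC, 2016.

[4] V. Bouchitté and I. Todinca, Treewidth and minimum fill-in: Grouping the minimal separators, SIAM J Comput 31 (2001), 212–232.

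[5] C. Chekuri and R. Jain, Length-constrained network design in planar digraphs, arXiv:2607.25811, 2026.

[6] A.M. Costa, J.-F. Cordeau, and G. Laporte, Models and branch-and-cut algorithms for the Steiner tree problem with revenues, budget and hop constraints, Networks 53 (2009), 141–159.

[7] G. Dahl, The 2-hop spanning tree problem, Oper Res Lett 23 (1998), 21–26.

[8] E.D. Demaine, F.V. Fomin, M. Hajiaghayi, and D.M. Thilikos, Fixed-parameter algorithms for (k, r)-center in planar graphs and map graphs, ACM Trans Algorithms 1 (2005), 33–47.

[9] D. Eppstein, Subgraph isomorphism in planar graphs and related problems, J Graph Algorithms Appl 3(3) (1999), 1–27.

[10] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, J ACM 62 (2015), Article 17.

[11] F.V. Fomin and D.M. Thilikos, New upper bounds on the decomposability of planar graphs, J Graph Theory 51 (2006), 53–81.

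[12] G.N. Frederickson, Data structures for on-line updating of minimum spanning trees, with applications, SIAM J Comput 14 (1985), 781–798.

[13] L. Gouveia, L. Simonetti, and E. Uchoa, Modeling hop-constrained and diameter-constrained minimum spanning tree problems as Steiner tree problems over layered graphs, Math Program 128 (2011), 123–148.

[14] D.E. Hershkowitz and R.Z. Huang, Planar length-constrained minimum spanning trees, arXiv:2510.09002, 2025.

[15] D.E. Hershkowitz, R.Z. Huang, R. Jain, and M. Korimilli, A little length slack goes a long way in planar length-constrained network design, arXiv:2611.17201, 2026.

[16] R. Impagliazzo, R. Paturi, and F. Zane, Which problems have strongly exponential complexity?, J Comput Syst Sci 63 (2001), 512–530.

[17] A. Jabrayilov and P. Mutzel, A new integer linear program for the Steiner tree problem with revenues, budget and hop constraints, arXiv:1806.10697, 2018.

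[18] V. Kaibel and S. Weltge, A short proof that the extension complexity of the correlation polytope grows exponentially, Discrete Comput Geom 53 (2015), 397–401.

[19] P.N. Klein and D. Marx, A subexponential parameterized algorithm for Subset TSP on planar graphs, Proc SODA, 2014, pp. 1812–1830.

[20] D. Knop, M. Pilipczuk, and M. Wrochna, Tight complexity lower bounds for integer linear programming with few constraints, ACM Trans Comput Theory 12(3) (2020).

[21] B. Lindström, On a combinatorial problem in number theory, Canad Math Bull 8 (1965), 477–490.

[22] D. Lokshtanov, D. Marx, and S. Saurabh, Known algorithms on graphs of bounded treewidth are probably optimal, ACM Trans Algorithms 14(2) (2018).

[23] I.L. Markov and Y. Shi, Constant-degree graph expansions that preserve treewidth, Algorithmica 59 (2011), 461–470.

[24] R.K. Martin, R.L. Rardin, and B.A. Campbell, Polyhedral characterization of discrete dynamic programming, Oper Res 38 (1990), 127–138.

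[25] D. Marx and M. Pilipczuk, Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams, ACM Trans Algorithms 18(2) (2022).

[26] N. Robertson and P.D. Seymour, Graph minors. III. Planar tree-width, J Combin Theory Ser B 36 (1984), 49–64.

[27] M. Sinnl and I. Ljubić, A node-based layered graph approach for the Steiner tree problem with revenues, budget and hop-constraints, Math Program Comput 8 (2016), 461–490.
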